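# Penalized Portfolios and Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic discount factors (SDFs) are often estimated by adding a penalty to a sample mean–variance criterion. This paper asks what the best possible penalty achieves when factors are weak. The setting has $N\ge T$ assets with Gaussian returns that are i.i.d. over $T$ periods, a fixed number $p\ge2$ of latent factors with bounded loadings, and an unknown set of $N_0$ assets on which the factors have joint strength at least $\lambda$, where $N_0\ge\lambda\to\infty$. Let

$$\psi=\frac{N_0}{\lambda T}\log\Big(1+\frac{\sqrt{NT}}{N_0}\Big).$$

Suppose that $\psi\to0$ and $\psi\lesssim T/N$. Among global minimizers of monotone mean–variance criteria with a data-independent penalty, the minimax loss in squared out-of-sample Sharpe ratio is of order $1/T+1/\lambda+\psi$. The penalty need not be convex, separable, symmetric or continuous. The elastic net attains this rate, whereas asset selection followed by principal components attains $1/T+1/\lambda$. Thus $\psi$ is the cost of penalization, and it can exceed the other terms by a power of $T$. For the mean squared error of the SDF under the Kozak–Nagel–Santosh criterion, the same rates hold with the condition $N_0\le T$ in place of $\psi\lesssim T/N$.

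**Key words:** weak factors, stochastic discount factor, nonconvex penalties, elastic net, test asset selection, lower bounds

## 1 Introduction

A large cross-section of returns can be turned into an SDF in two ways. One can select test assets, extract factors from them, and price those factors. Or one can optimize portfolio weights directly, with a penalty to control overfitting, as in Kozak, Nagel and Santosh (2020).

Giglio, Xiu and Zhang (2021), hereafter GXZ, compare the two when the factors are strong only within an unknown subset of $N_0$ assets. Their supervised principal component estimator (SPCA) has in-sample squared SDF error of order at most $1/T+\log N_0/N_0$. Their bound for Ridge does not vanish when a factor is sufficiently weak. Their bound for Lasso, absent exact sparsity of the SDF loadings $b$, is $\|b\|_1\sqrt{\log N/T}$. These are upper bounds for two particular penalties. They leave open whether a better penalty, perhaps a nonconvex one that selects assets by itself, could replace the selection step.

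I show that no data-independent penalty can do so in general, and I determine how close the best one comes. In a Gaussian factor model, and in the regimes stated in the abstract, the optimal out-of-sample rate over all penalties is $1/T+1/\lambda+\psi$. The optimal rate over all estimators is $1/T+1/\lambda$. The result has three consequences.

First, much of the disadvantage that GXZ find for Ridge and Lasso disappears when the two penalties are combined. Their setting is $\lambda\asymp N_0$. For $N_0\le T$ and $\log N/T\to0$, the elastic net then has squared SDF error of order at most $1/N_0+\log N/T$, in and out of sample, without factor proxies.

Second, the remaining disadvantage cannot be removed. In sparse regression with strong coefficients, concave penalties recover the oracle rate (Fan and Li, 2001). Here even best subset selection does not. With $\lambda=N_0=T$, the gap is a factor $\log T$ when $N=T^{3/2}$, and a power of $T$ when $\log N$ is a power of $T$. With smaller loadings, a polynomial gap already occurs for $N<T^2$.

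Third, a penalty benefits from concentrated exposures only if $N_0\ll\sqrt{NT}$. Above that threshold, $\psi\asymp\sqrt{N/T}/\lambda$ regardless of $N_0$.

The intuition for the lower bound is as follows. Suppose that a good portfolio must hedge an unpriced risk, as in Daniel et al. (2020), using the few assets that can hedge it. Take a fraction $\delta$ of these assets, remove their hedging ability, and give them slightly lucky idiosyncratic returns. The loss of hedging costs only order $\delta^2$, so a little luck makes the same portfolio look better in sample. Its penalty is unchanged. If $\delta^2$ is a small multiple of $\psi$, the luck is hidden by the noise of the other assets. Any sample with a good minimizer can thus be turned into a comparably likely sample with a lower optimal value. Gaussian concentration shows that this is possible only for a small set of samples.

Earlier lower bounds for penalized least squares restrict the penalty. Zhang, Wainwright and Jordan (2017) treat separable penalties. They exhibit bad local minima, which are global when the penalty is convex. Celentano and Montanari (2022) treat symmetric convex penalties with independent Gaussian regressors, and Tan, Yang and Rush (2026) treat convex penalties with rotationally invariant designs. Dhillon et al. (2013) and Kim et al. (2026) compare principal component regression with Ridge and other spectral filters. Shen and Xiu (2026) compare Ridge with Lasso under weak signals. Sekhari, Sridharan and Kale (2021) do allow arbitrary regularizers, but for specially constructed stochastic convex programs. The bound here covers global minimizers under arbitrary penalties in a standard Gaussian model, and it has a matching upper bound.

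Several ingredients are borrowed. The view that optimizers reward estimation error goes back at least to Michaud (1989). The chi-square calculation behind the logarithm in $\psi$ is standard in sparse signal detection (Baraud, 2002; Collier, Comminges and Tsybakov, 2017). The hard example uses the correlated exposures of equation (7) in GXZ.

Section 2 gives the model and the results, and Section 3 concludes. All proofs are in the appendix.

## 2 Methodology

### 2.1 Notation

Capital letters collect time series in columns, so $R=(r_1,\dots,r_T)$. Write $\bar r$ for the sample mean, $\bar R$ for the demeaned matrix, and $\widehat\Sigma=\bar R\bar R^\intercal/T$. The vector of ones is $\iota$, the coordinate vectors are $e_j$, and $A_{[I]}$ keeps the rows of $A$ in $I$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\sigma_j$ is the $j$th singular value. For $y,z\in\mathbb R^T$, let $\langle y,z\rangle_T=y^\intercal z/T$ and $\|y\|_T=\|y\|/\sqrt T$. The symbols $\lesssim$ and $\lesssim_p$ mean $O(\cdot)$ and $O_p(\cdot)$.

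### 2.2 Model Setup

Excess returns follow

$$r_t=\beta f_t+u_t,\qquad f_t=\gamma+v_t,\qquad v_t\sim\mathcal N(0,\mathbb I_p),\qquad u_t\sim\mathcal N(0,\Sigma_u),$$

where all $v_t$ and $u_t$ are independent and $p\ge2$ is fixed. The SDF is $m_t=1-\gamma^\intercal v_t$.

Let $\Theta$ be the set of $(\beta,\gamma,\Sigma_u)$ such that $\|\gamma\|\le1$, $\|\Sigma_u\|\le1$, $\max_{i,j}|\beta_{ij}|\le8$, and

$$\lambda_{\min}\big(\beta_{[I_0]}^\intercal\beta_{[I_0]}\big)\ge\lambda\quad\text{for some set } I_0 \text{ of } N_0 \text{ assets}.$$

Assumption A.3 of GXZ corresponds to $\lambda\asymp N_0$. Throughout,

$$T\to\infty,\qquad \lambda\to\infty,\qquad \lambda\le N_0\le N,\qquad T\le N,$$

and upper bounds are uniform over $\Theta$. Define

$$q=\frac{\sqrt{NT}}{N_0},\qquad s=\log(1+q),\qquad \psi=\frac{N_0s}{\lambda T},\qquad \rho^2=\frac1T+\frac1\lambda+\psi .$$

A weight vector $b$ gives the SDF $1-b^\intercal(r_t-\mathrm E r_t)$. Its mean squared error on a new observation is

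$$\mathcal E(b)=\|\beta^\intercal b-\gamma\|^2+b^\intercal\Sigma_ub .$$

To separate a poor portfolio from a poor choice of leverage, I also use

$$\mathcal L(b)=\min_{\ell\ge0}\mathcal E(\ell b)=\|\gamma\|^2-\big(\mathrm{SR}(b)\vee0\big)^2,$$

where $\mathrm{SR}(b)$ is the population Sharpe ratio of $b^\intercal r_t$.

### 2.3 A Lower Bound for Every Penalty

The estimator of Kozak et al. (2020), which is equation (13) of GXZ, can be written as

$$\widehat b\in\arg\min_b\ \big\{b^\intercal\widehat\Sigma b-2b^\intercal\bar r+P(b)\big\}.\tag{1}$$

Here $P:\mathbb R^N\to(-\infty,\infty]$ may be any nonrandom function, and it may depend on $N,T,N_0,\lambda$ and $p$. For the Sharpe ratio, the criterion can be more general.

**Definition 1.** A nonrandom extended-real function $\Psi(b,y,w)$ of the weights $b$, a mean $y$ and a variance $w$ is a *monotone criterion* if

$$\Psi(b,y',w')<\Psi(b,y,w)$$

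whenever the right side is finite, $y'>y>0$, $w'>0$ and $y'^2+w'<y^2+w$. A *penalized estimator* is a measurable $\widehat b(R)$ that, for almost every $R$, attains a finite global minimum of $b\mapsto\Psi(b,b^\intercal\bar r,b^\intercal\widehat\Sigma b)$ for such a $\Psi$.

The criterion only has to prefer a higher mean combined with a lower second moment. Its direct dependence on $b$ is unrestricted. The class contains (1), penalized Sharpe ratio maximization, and penalized regressions of a constant on returns (Britten-Jones, 1999). It also contains minimum variance portfolios under arbitrary weight constraints (Jagannathan and Ma, 2003; DeMiguel et al., 2009).

**Theorem 1.** *There is a constant $c>0$ for which the following holds. Let $\widehat b_1,\dots,\widehat b_M$ be penalized estimators, each with its own criterion.*

*(a) Let $\psi_*=\psi\wedge(T/N)$. If $T\psi_*\to\infty$ and $\log M\le cT\psi_*$, then*

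$$\sup_\Theta\ \mathrm P\Big(\min_{j\le M}\mathcal L(\widehat b_j)\ge c\psi_*\Big)\to1 .$$

*(b) Let $\psi_*=\psi\wedge1$, and let every $\widehat b_j$ have the form (1). If $T\psi_*\to\infty$ and $\log M\le cT\psi_*$, then*

$$\sup_\Theta\ \mathrm P\Big(\min_{j\le M}\mathcal E(\widehat b_j)\ge c\psi_*\Big)\to1 .$$

The minimum is inside the probability. The bound therefore survives any choice among $M$ penalties or tuning values, whether by cross-validation or by an oracle. Part (a) also survives any positive rescaling of the weights.

### 2.4 The Elastic Net Attains the Bound

Let $\widehat b^{EN}$ solve (1) with the penalty of Zou and Hastie (2005),

$$P(b)=\mu\|b\|^2+2\tau\|b\|_1,\qquad \mu=\lambda\rho,\qquad \tau=K\sqrt{s/T}.$$

**Theorem 2.** *Suppose that $\psi\to0$ and that $K$ is a sufficiently large constant.*

*(a) If $\psi\lesssim T/N$, then $\mathcal L(\widehat b^{EN})\lesssim_p\rho^2$.*

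*(b) If $N_0\le T$, then $\mathcal E(\widehat b^{EN})\lesssim_p\rho^2$. Moreover, $\widehat m_t=1-(r_t-\bar r)^\intercal\widehat b^{EN}$ satisfies $T^{-1}\sum_t|\widehat m_t-m_t|^2\lesssim_p\rho^2$.*

The last loss is the one in Theorems 4 and 5 of GXZ. Theorem 2 needs neither a sparse SDF nor separated eigenvalues. It allows pervasive and weak factors to be present together.

### 2.5 Test Asset Selection Avoids the Bound

The benchmark below first selects assets and then prices the factors, as GXZ do. Its first two steps are a form of exhaustive sparse PCA (see Vu and Lei, 2013).

**Algorithm 1** (Selection and Pricing). *Inputs: $R$, $N_0$ and $p$. Split the sample into halves $R^{(1)}$ and $R^{(2)}$.*

- *S1. Choose a set $\widehat I$ of $N_0$ assets that maximizes $\sigma_p(R^{(1)}_{[I]})$.*
- *S2. Let $B\in\mathbb R^{N\times p}$ hold the first $p$ left singular vectors of $R^{(1)}_{[\widehat I]}$, with zero rows outside $\widehat I$.*
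- *S3. Compute the sample mean $\bar r_B$ and covariance $\widehat\Sigma_B$ of $B^\intercal r_t$ in the second half.*

*Output: $\widehat b^{S}=B\widehat\Sigma_B^{-1}\bar r_B$.*

Step S1 is combinatorial, like many of the estimators covered by Theorem 1. Factor proxies make it unnecessary. Suppose one observes $g_t=\mathrm Eg_t+\eta v_t+z_t\in\mathbb R^p$, where $\|\eta\|+\|\eta^{-1}\|\lesssim1$ and $z_t$ is independent i.i.d. Gaussian noise with bounded covariance. The *supervised version* replaces S1 and S2 by $p$ convex programs. Column $j$ of $B$ minimizes $\|b\|+\|b\|_1/\sqrt{N_0}$, subject to the first-half sample covariance of $g_t$ and $b^\intercal r_t$ being $e_j$.

**Proposition 1.** *(a) If $N_0\log(eN/N_0)/(\lambda T)\to0$, both versions of Algorithm 1 satisfy $\mathcal E(\widehat b^S)\lesssim_p1/T+1/\lambda$.*

*(b) There is a constant $c>0$ such that, for large $T$, every estimator satisfies $\sup_\Theta\mathrm P\big(\mathcal L(\widehat b)\ge c(1/T+1/\lambda)\big)\ge1/3$.*

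### 2.6 The Cost of Penalization

Call a rate *minimax* for a class of estimators if two conditions hold. Some member attains it in probability, uniformly over $\Theta$. Every member has loss at least a constant multiple of it, with probability at least $1/3$, somewhere in $\Theta$.

**Corollary 1.** *Suppose that $\psi\to0$.*

*(a) If $\psi\lesssim T/N$, the minimax rate for $\mathcal L$ is $1/T+1/\lambda+\psi$ among penalized estimators, and $1/T+1/\lambda$ among all estimators.*

*(b) If $N_0\le T$, the minimax rate for $\mathcal E$ is $1/T+1/\lambda+\psi$ among estimators of the form (1), and $1/T+1/\lambda$ among all estimators.*

When $\lambda\asymp N_0$, part (a) covers every $N_0\to\infty$ as long as $N\log N\lesssim T^2$. Table 1 gives examples.

**Table 1: Minimax rates when $\lambda=T$**

| $N$ | $N_0$ | Loss | Best penalty | Best estimator |
|---|---|---|---|---|
| $T^{3/2}$ | $T$ | $\mathcal L$ | $T^{-1}\log T$ | $T^{-1}$ |
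| $T^{5/3}$ | $T^{5/4}$ | $\mathcal L$ | $T^{-3/4}\log T$ | $T^{-1}$ |
| $T^{5/3}$ | at least $T^{4/3}$ | $\mathcal L$ | $T^{-2/3}$ | $T^{-1}$ |
| $\exp(T^\alpha)$, $0<\alpha<1$ | $T$ | $\mathcal E$ | $T^{\alpha-1}$ | $T^{-1}$ |

## 3 Conclusions

In the regimes of Corollary 1, the shrinkage estimators studied by GXZ can be improved to the out-of-sample rate $1/T+1/\lambda+\psi$, and no fixed penalty improves them further. This gives a formal reason to treat test asset selection as a separate step.

The results have limits. The lower bound concerns global minimizers and out-of-sample loss. It does not cover penalties built from the data, such as penalties on estimated principal components. The upper bounds use Gaussian returns and knowledge of $N_0$ and $\lambda$, and the benchmark is Algorithm 1 rather than SPCA itself. I have not determined the optimal penalized rate for $\mathcal L$ when $\psi\gg T/N$, or for $\mathcal E$ when $N_0>T$.

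## Appendix A: Mathematical Proofs

The two lemmas used below are in Section A.5. The abbreviation "w.h.p." means with probability tending to one.

### A.1 Proof of Theorem 1

Put $\delta^2=c_0\psi_*$ and $t=\delta\sqrt T\to\infty$, where $c_0$ is a sufficiently small numerical constant.

**Step 1: a random model.** Take $\gamma=e_1$ and $\Sigma_u=\mathbb I_N$. Let $a=4\sqrt{\lambda/N_0}\le4$ and $\pi=N_0/(2N)$, and note that

$$t^2a^2\le16c_0s.\tag{A.1}$$

Let $\theta\in\mathbb R^N$ have independent entries, equal to $\pm a$ with probability $\pi/2$ each and to zero otherwise. With independent vectors of random signs $\epsilon_3,\dots,\epsilon_p$, set

$$\beta=(4\iota,\ 4\iota-\theta,\ 4\epsilon_3,\dots,4\epsilon_p).$$

Let $S$ be the support of $\theta$. By the law of large numbers, w.h.p. $|S|\le N_0$ and the Gram matrix of $(\iota,\theta/a,\epsilon_3,\dots,\epsilon_p)_{[S]}$ is at least $(N_0/4)\mathbb I_p$. Then, for every $x\in\mathbb R^p$,

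$$\|\beta_{[S]}x\|^2\ge\frac{N_0a^2}{4}\Big\{(x_1+x_2)^2+\sum_{j\ge2}x_j^2\Big\}\ge\lambda\|x\|^2 .$$

So the model lies in $\Theta$ w.h.p. It suffices to prove the theorem under the joint law of the model and the data.

**Step 2: coordinates in time.** Apply Gram–Schmidt to $\iota$, the second row of $V$, and the first row of $V$, in that order. Call the resulting unit vectors $\xi_0,\xi_2,\xi_1$. Let $\mathbb M$ project onto their orthogonal complement, and put

$$\phi_k=F\xi_k/\sqrt T,\qquad \zeta_k=U\xi_k .$$

Given $F$, the $\zeta_k$ are independent $\mathcal N(0,\mathbb I_N)$ vectors, independent of $U\mathbb M$. For any $b$, let

$$y_k=\phi_k^\intercal\beta^\intercal b+\zeta_k^\intercal b/\sqrt T .$$

Then

$$b^\intercal\bar r=y_0,\qquad b^\intercal\widehat\Sigma b=y_1^2+y_2^2+\|\mathbb MR^\intercal b\|_T^2 .\tag{A.2}$$

The second row of $F$ lies in the span of $\xi_0$ and $\xi_2$. Hence neither $y_1$ nor $R\mathbb M$ depends on $\theta$.

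Let $E$ be the event that $\|\phi_0-e_1\|$, $\|\phi_1-e_1\|$ and $\|\phi_2-e_2\|$ are at most $\delta$, and that $\|\zeta_0\|,\|\zeta_1\|\le2\sqrt N$. The first three norms are $O_p(T^{-1/2})$, so $\mathrm P(E)\to1$.

**Step 3: a small part of the hedge.** Fix one estimator $\widehat b$. In part (a), let $b$ be its nonnegative multiple with $\mathcal E(b)=\mathcal L(\widehat b)$. In part (b), let $b=\widehat b$.

Let $A_0$ be the event that $E$ occurs, $\widehat b$ attains a finite global minimum, and $\mathcal E(b)<\delta^2$. On $A_0$, the multiple is positive, and $x=\beta^\intercal b$ satisfies

$$\|x-e_1\|\le\delta,\qquad\|b\|\le\delta,\qquad|\theta^\intercal b-1|=|x_1-x_2-1|\le2\delta .$$

Split $\theta=\theta^0+\vartheta$ by assigning each coordinate independently to $\vartheta$ with probability $\delta$. Given the model and the data, on $A_0$ the variable $\vartheta^\intercal b$ has mean $\delta\theta^\intercal b$ and variance at most $16\delta^3$. Define

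$$A=A_0\cap\{\delta/2\le\vartheta^\intercal b\le2\delta\}.$$

For small $c_0$, Chebyshev's inequality gives $\mathrm P(A_0)\le2\mathrm P(A)$.

Now condition on $F$, $\theta^0$, the $\epsilon_j$ and $U\mathbb M$. In part (b), condition on $\zeta_1$ as well. The remaining randomness consists of two independent blocks. The first is $\omega=(\vartheta,\zeta_2)$. The second is a standard Gaussian vector $\zeta$, which I pair with a shift $\Delta(\omega)$:

$$\begin{aligned}
\text{(a)}\quad&\zeta=(\zeta_0,\zeta_1),&\Delta(\omega)&=100t\,(\vartheta,-4\vartheta);\\
\text{(b)}\quad&\zeta=\zeta_0,&\Delta(\omega)&=100t\,\vartheta .
\end{aligned}$$

Conditionally, the entries of $\vartheta$ are independent. They vanish on the support of $\theta^0$, and elsewhere equal $\pm a$ with probability $\pi'/2$ each, where

$$\pi'=\frac{\pi\delta}{1-\pi+\pi\delta}\le\frac{\delta N_0}{N}.$$

Let $\Phi(\omega,\zeta)$ be the minimum value of the criterion. The next two steps verify the conditions of Lemma 1.

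**Step 4: the same weights do better on altered data.** Fix $(\omega,\zeta)\in A$ and its vector $b$. Let $H(\omega,\zeta)$ be the set of $\omega'=(\vartheta',\zeta_2')$ with

$$|\vartheta'^\intercal b|\le\delta,\qquad|\zeta_2'^\intercal b|\le\delta\sqrt T .$$

Take $(\omega',\zeta')\in A$ with $\omega'\in H(\omega,\zeta)$ and $\|\zeta'-\zeta-\Delta(\omega)\|<t$. Use primes for quantities computed from $(\omega',\zeta')$ with the same $b$.

We have $x'-x=\{(\vartheta-\vartheta')^\intercal b\}e_2$, which has norm at most $3\delta$. Hence $|\phi_0^\intercal(x'-x)|\le3\delta^2$ and $|\phi_2^\intercal x'|\le6\delta$. Put $D=100\delta\,\vartheta^\intercal b\in[50\delta^2,200\delta^2]$. Since $t\|b\|/\sqrt T\le\delta^2$,

$$|y_0'-y_0-D|\le4\delta^2\le D/10,\qquad y_2'^2\le49\delta^2\le D .$$

The last term in (A.2) is unchanged.

In part (b), $y_1'=y_1$. The objective in (1) therefore changes by at most $D-1.8D<0$.

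In part (a), $|y_1'-y_1+4D|\le\delta^2\le D/10$. For $k=0,1$,

$$|y_k-1|\le3\delta+2\delta\sqrt{N/T}\le5\sqrt{c_0}.$$

So $y_0,y_0',y_1,y_1'$ all lie in $[3/4,5/4]$ when $c_0$ is small. The sample mean is positive and rises, and the new sample variance is positive. The second moment changes by at most

$$2.5(1.1D)-1.5(3.9D)+D<0 .$$

These inequalities are preserved when $b$ is rescaled to $\widehat b$, so the criterion at $\widehat b$ falls strictly.

In both parts, it follows that $\Phi(\omega',\zeta')<\Phi(\omega,\zeta)$.

**Step 5: probability bounds.** Let $L=\log(1/\pi')$. Since $1+q\le2N/N_0$ and $\delta\le1/2$, we have $L\ge s$. The inequalities $\pi'L^k\le k!$ and $2^k(k!)^2\le(2k)!$ give, term by term, a bound of the type in Kearns and Saul (1998):

$$1+\pi'(\cosh z-1)\le e^{z^2/(2L)} .$$

Thus, for an independent copy $\omega'$ of $\omega$, the variable $\vartheta'^\intercal b$ is sub-Gaussian with variance proxy $a^2\delta^2/s$. By (A.1),

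$$\mathrm P\big(\omega'\notin H(\omega,\zeta)\big)\le2e^{-s/(2a^2)}+2e^{-T/2}\le4e^{-t^2/2}.$$

Also by (A.1), $17\cdot10^4t^2a^2\le s/2$ when $c_0$ is small. Moreover, $\cosh(s/2)-1\le(\cosh s-1)/4\le q^2/8$. Therefore

$$\mathrm E\,e^{\Delta(\omega)^\intercal\Delta(\omega')}\le\big\{1+\pi'^2(\cosh(s/2)-1)\big\}^N\le e^{N\pi'^2q^2/8}\le e^{t^2/8}.$$

Lemma 1 now bounds the conditional probability of $A$ by $32e^{-t^2/24}$. Remove the conditioning and sum over the $M$ estimators. The probability that some estimator has loss below $\delta^2$ is at most

$$\mathrm P(E^c)+64Me^{-c_0T\psi_*/24}.$$

This tends to zero with $c=c_0/48$. □

### A.2 Proof of Theorem 2

Write $b=\widehat b^{EN}$, $x=\beta^\intercal b$ and $\widehat\Sigma_v=\bar V\bar V^\intercal/T$. Bounds on random quantities written with $\le$ or $\lesssim$ hold w.h.p.

Set $\tau_0=\sqrt{s/T}$ and $\kappa=1+\sqrt{N/T}/(1+q)$. Since $q/(1+q)\le s\wedge1$,

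$$\kappa-1=\frac{N_0}{T}\frac{q}{1+q}\le\min\Big\{\lambda\psi,\ \sqrt{N/T},\ \frac{N_0}T\Big\}.$$

In part (a), this gives $(\kappa-1)^2\le\lambda\psi\sqrt{N/T}\lesssim\lambda\sqrt\psi$. In part (b), it gives $\kappa\le2$. So in both parts,

$$\mu\ge1,\qquad\kappa^2\lesssim\mu,\qquad\kappa\le\mu\rho,\qquad\tau_0^2N_0\le\lambda\rho^2 .\tag{A.3}$$

Let $\mathcal V\subset\mathbb R^T$ be spanned by $\iota$ and the rows of $V$. Let $\Pi$ project onto $\mathcal V$, and let $W=U(\mathbb I_T-\Pi)$. Define

$$\widehat m=\iota-\bar R^\intercal b,\qquad m^*=\Pi\widehat m,\qquad d=F\widehat m/T=Fm^*/T,\qquad\nu=\Pi U^\intercal b .$$

The vector $d$ holds the in-sample pricing errors of the factors. Lemma 2(iii) gives

$$\|\nu\|_T\lesssim\tau_0\|b\|_1+\kappa\|b\| .\tag{A.4}$$

For a subgradient $z$ of $\|\cdot\|_1$ at $b$, the first-order condition has the two equivalent forms

$$\beta d+U\widehat m/T=\bar r-\widehat\Sigma b=\mu b+\tau z,\tag{A.5}$$

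$$\beta d+Um^*/T=(WW^\intercal/T+\mu\mathbb I_N)b+\tau z.\tag{A.6}$$

Both $\widehat m$ and $m^*$ have sample mean one, so $\bar V\widehat m/T=\bar Vm^*/T=d-\bar f$. Substituting the definition of $\widehat m$ yields

$$\widehat\Sigma_vx=\bar f-d-\bar V\nu/T .\tag{A.7}$$

**Step 1: preliminary bounds.** The vector $m^0=\iota-\bar V^\intercal\widehat\Sigma_v^{-1}\bar f\in\mathcal V$ has mean one and satisfies $Fm^0=0$ and $\|m^0\|_T\le2$. Let $\widehat\sigma^2=b^\intercal\widehat\Sigma b$. Multiplying (A.5) by $b^\intercal$ gives

$$\begin{aligned}
\widehat\sigma^2+\mu\|b\|^2+\tau\|b\|_1=b^\intercal\bar r
&=\langle\iota-m^0,\bar R^\intercal b\rangle_T+\langle m^0,\nu\rangle_T\\
&\le2\widehat\sigma+2\|\nu\|_T .
\end{aligned}$$

For large $K$, (A.3) and (A.4) bound the left side by a constant that does not depend on $K$. Hence $\|m^*\|_T\le\|\widehat m\|_T\le C_1$, with $C_1$ free of $K$. It follows from (A.4) and (A.7) that $\|\nu\|_T$, $\|d\|$ and $\|x\|$ are also bounded.

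Multiplying (A.6) by $b^\intercal$ gives

$$\mu\|b\|^2+\tau\|b\|_1\le x^\intercal d+\langle m^*,\nu\rangle_T .\tag{A.8}$$

By (A.4), for large $K$,

$$\mu\|b\|^2+\tau\|b\|_1\lesssim\|d\|+\kappa^2/\mu .\tag{A.9}$$

From now on $K$ is fixed.

**Step 2: proof of (b).** Multiply (A.5) by the unit vector supported on $I_0$ and proportional there to $\beta_{[I_0]}d$. Lemma 2(ii) gives

$$\sqrt\lambda\|d\|\le\mu\|b\|+\tau\sqrt{N_0}+2C_1 .$$

With (A.3), (A.9) and $\kappa\le2$, this yields $\lambda\|d\|^2\lesssim\lambda\rho\|d\|+\lambda\rho^2$. Hence $\|d\|\lesssim\rho$.

Now (A.9) gives $\|b\|^2\lesssim1/\lambda$ and $\tau_0\|b\|_1\lesssim\rho$, so $\|\nu\|_T\lesssim\rho$. By (A.7), $\|x-\gamma\|\lesssim_p\rho$. Thus $\mathcal E(b)\lesssim_p\rho^2$.

For the in-sample bound, take $k=\lceil T/s\rceil\wedge N$. We have $\log2\le s=o(T)$ and $N/T\le q^2$, so $k\asymp T/s$ and $k\log(eN/k)\lesssim T$. Lemma 2(i) gives $\|U^\intercal b\|_T\lesssim\|b\|+\tau_0\|b\|_1\lesssim\rho$. The claim follows from

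$$\widehat m_t-m_t=(\gamma-x)^\intercal v_t+x^\intercal\bar v-b^\intercal(u_t-\bar u).$$

**Step 3: uniform bounds for (a).** Since $\mathcal L\le\mathcal E$, part (b) allows us to assume $N_0>T$. From $s/T\le\psi\lesssim T/N$ we get $sN\lesssim T^2$. Since $s\gtrsim\sqrt{T/N}$, it follows that $N\lesssim T^3$. Moreover,

$$N\log N\lesssim N_0^2s .\tag{A.10}$$

Indeed, if $q\ge T^{1/4}$, then $s\gtrsim\log N$ and $N\lesssim T^2\le N_0^2$. Otherwise, $N_0^2s/N=Ts/q^2\ge T/\{q(1+q)\}\gtrsim\sqrt T$.

For $y\in\mathbb R^N$, let $\mathsf b(y)$ minimize

$$h\mapsto\|W^\intercal h\|_T^2+\mu\|h\|^2+2\tau\|h\|_1-2h^\intercal y .$$

This map depends only on $W$. It is odd, and by strong convexity it is $1/\mu$-Lipschitz. By (A.6), $b=\mathsf b(Rm^*/T)$.

Condition on $V$. Take an $N^{-2}$-net, in the norm $\|\cdot\|_T$, of the ball $\mathcal B=\{m\in\mathcal V:\|m\|_T\le C_1\}$. It can be chosen with $O(N^{2p+2})$ points. Note that $\|U\|\lesssim\sqrt N$ and $\|R\|\lesssim\sqrt{NT}$.

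For fixed $m\in\mathcal B$, the vector $Um/T$ is centered Gaussian, is independent of $W$, and has covariance at most $C_1^2\mathbb I_N/T$. By oddness and Gaussian concentration, every unit linear functional of $\mu\mathsf b(Um/T)$ is centered and sub-Gaussian with variance proxy $C_1^2/T$. Let $\mathbb P_\beta$ project onto the $p$ columns of $\beta$. A union bound over the net and the Lipschitz property give

$$\Xi:=\mu\sup_{m\in\mathcal B}\|\mathbb P_\beta\,\mathsf b(Um/T)\|\lesssim\sqrt{\log N/T}.\tag{A.11}$$

Next, let $\Pi_m$ project onto $\mathcal V\cap m^\perp$. The vector $\mathsf b(Rm/T)$ is a function of $(Um,W)$, so it is independent of $U\Pi_m$. A chi-square variable with at most $p+1$ degrees of freedom exceeds $T$ with probability $O(e^{-T/4})$. Hence, simultaneously at all points of the net,

$$\|\Pi_mU^\intercal\mathsf b(Rm/T)\|_T\le\|\mathsf b(Rm/T)\| .\tag{A.12}$$

**Step 4: pricing errors in (a).** Let $b^0=\mathsf b(Um^*/T)$, with subgradient $z^0$, and let $h=b-b^0$. Subtracting the first-order conditions gives

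$$\beta d=(WW^\intercal/T+\mu\mathbb I_N)h+\tau(z-z^0).\tag{A.13}$$

Put $J=\mu h^\intercal\beta d$. By monotonicity of the subgradient and $\mu\ge1$,

$$J\ge\|W^\intercal h\|_T^2+\mu^2\|h\|^2 .$$

Let $I$ be either $I_0$ or the set of all assets. Multiply (A.13) by the unit vector supported on $I$ and proportional there to $\beta_{[I]}d$. Lemma 2(ii) gives

$$\|\beta_{[I]}d\|\le3\sqrt J+2\tau\sqrt{|I|}.\tag{A.14}$$

Using this for the set of all assets,

$$J=\mu x^\intercal d-\mu(\beta d)^\intercal b^0\lesssim\mu\|d\|+\Xi\big(\sqrt J+\tau\sqrt N\big).$$

By (A.10) and (A.11), $\Xi^2+\Xi\tau\sqrt N\lesssim1+N_0s/T\le\lambda\rho^2$. Therefore $J\lesssim\lambda\rho\|d\|+\lambda\rho^2$.

Now (A.14) with $I=I_0$ gives $\lambda\|d\|^2\lesssim\lambda\rho\|d\|+\lambda\rho^2$, so $\|d\|\lesssim\rho$. Then (A.9) and (A.3) give $\|b\|\lesssim\rho$.

**Step 5: the remaining error affects only leverage.** Let $m$ be the net point closest to $m^*$. Then $\|m\|_T\ge1/2$ and $\|\mathsf b(Rm/T)-b\|\lesssim N^{-3/2}$. By (A.12), $\|\Pi_m\nu\|_T\lesssim\rho$.

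Put $\ell=\langle m,\nu\rangle_T/\|m\|_T^2$. Then $|\ell|\lesssim1$ and $\|\nu-\ell m^*\|_T\lesssim\rho$. By (A.8), $\langle m^*,\nu\rangle_T\ge-x^\intercal d$. Hence $\ell\ge-O(\rho)$, and $1+\ell\ge1/2$ for large $T$. Substituting into (A.7),

$$\big\|\widehat\Sigma_vx-(1+\ell)(\bar f-d)\big\|\lesssim\rho .$$

Thus $\|x/(1+\ell)-\gamma\|\lesssim_p\rho$, and $\mathcal L(b)\le\mathcal E\big(b/(1+\ell)\big)\lesssim_p\rho^2$. □

### A.3 Proof of Proposition 1

(a) I first show that $\widetilde B=B(\beta^\intercal B)^{-1}$ exists and satisfies $\|\widetilde B\|^2\lesssim1/\lambda$ w.h.p.

By Lemma 2(i), $\max_{|I|=N_0}\|U^{(1)}_{[I]}\|=o(\sqrt{\lambda T})$. All singular values of $F^{(1)}$ are of order $\sqrt T$. Weyl's inequality gives

$$\sigma_p(B^\intercal R^{(1)})\ge\sigma_p\big(R^{(1)}_{[I_0]}\big)\gtrsim\sqrt{\lambda T}.$$

Applied again, it gives $\sigma_p(B^\intercal\beta)\gtrsim\sqrt\lambda$. This proves the claim for Algorithm 1.

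For the supervised version, let $\widehat C$ be the first-half sample covariance of $g_t$ and $r_t$. Write $\|b\|_*=\|b\|+\|b\|_1/\sqrt{N_0}$. By Lemma 2(i), uniformly in $b$,

$$\widehat Cb=(\eta+o_p(1))\beta^\intercal b+o_p(\sqrt\lambda)\|b\|_* .$$

Let $B_0$ equal $\beta_{[I_0]}(\beta_{[I_0]}^\intercal\beta_{[I_0]})^{-1}$ on $I_0$ and zero elsewhere. Then $\beta^\intercal B_0=\mathbb I_p$ and $\|B_0x\|_*\le2\|x\|/\sqrt\lambda$, so $\widehat CB_0=\eta+o_p(1)$. The columns of $B_0(\widehat CB_0)^{-1}$ are feasible for the $p$ programs. Hence the columns of $B$ have $\|\cdot\|_*\lesssim\lambda^{-1/2}$. The display then gives $\beta^\intercal B=\eta^{-1}+o_p(1)$, which proves the claim.

Replacing $B$ by $\widetilde B$ does not change $\widehat b^S$. Given the first half of the sample, the second-half returns $\widetilde B^\intercal r_t$ are i.i.d. $\mathcal N(\gamma,\mathbb I_p+\widetilde B^\intercal\Sigma_u\widetilde B)$. So $\widehat b^S=\widetilde B\widehat x$, with $\widehat x=\gamma+O_p(T^{-1/2}+\lambda^{-1})$. Finally,

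$$\mathcal E(\widehat b^S)\le\|\widehat x-\gamma\|^2+\|\widetilde B\widehat x\|^2\lesssim_p1/T+1/\lambda .$$

(b) Fix a model from Step 1 of Section A.1 that lies in $\Theta$ and has $|S|\le N_0$. For every $b$,

$$\mathcal E(b)\ge\tfrac12(1-\theta^\intercal b)^2+\|b\|^2\ge\frac1{2+\|\theta\|^2}\ge\frac1{2+16\lambda}.$$

The same bound therefore holds for $\mathcal L$.

Next keep $\beta$ and $\Sigma_u$, and take $\gamma_\pm=e_1\cos\varepsilon\pm e_2\sin\varepsilon$ with $\varepsilon=1/(4\sqrt T)$. Even if the factors are observed, the two laws have Kullback–Leibler divergence at most $1/8$. Their total variation distance is thus at most $1/4$. Any nonzero $\beta^\intercal b$ makes an angle of at least $\varepsilon$ with one of $\gamma_\pm$. So, under one of the two models, $\mathcal L(\widehat b)\ge\sin^2\varepsilon$ with probability at least $3/8$. □

### A.4 Proof of Corollary 1

For the penalized lower bounds, pass to a subsequence on which $T\psi$ is bounded or diverges. In the first case Proposition 1(b) suffices. In the second, combine it with Theorem 1, where $\psi_*\asymp\psi$. Theorem 2 gives the matching upper bounds.

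For unrestricted estimators, only the condition of Proposition 1(a) needs checking. Note that $\log(eN/N_0)\le2\log(1+N/N_0)$. In part (a), concavity gives $s\ge\sqrt{T/N}\log(1+N/N_0)$, so

$$\frac{N_0\log(eN/N_0)}{\lambda T}\le2\psi\sqrt{N/T}\lesssim\sqrt\psi\to0 .$$

In part (b), $q^2\ge N/N_0$, so the same ratio is at most $4\psi\to0$. □

### A.5 Technical Lemmas and Their Proofs

The first lemma uses an inequality of Maurey (1991). If $\Gamma$ is the standard Gaussian measure and $S$ is a measurable set of positive measure, then

$$\int e^{\operatorname{dist}(z,S)^2/4}\,d\Gamma(z)\le1/\Gamma(S).$$

**Lemma 1.** *Let $\zeta\sim\Gamma$ be independent of $\omega$, and let $\omega'$ be an independent copy of $\omega$. Let $\Phi$ be a real measurable function on a measurable set $A$ of pairs $(\omega,\zeta)$, and let $t>0$. Suppose that a measurable shift $\Delta(\omega)$ and a jointly measurable family of sets $H(\omega,\zeta)$ satisfy:*

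*(i) $\mathrm E\exp\{\Delta(\omega)^\intercal\Delta(\omega')\}\le e^{t^2/8}$;*

*(ii) $\mathrm P(\omega'\notin H(\omega,\zeta))\le4e^{-t^2/2}$ for each fixed $(\omega,\zeta)\in A$;*

*(iii) $\Phi(\omega',\zeta')<\Phi(\omega,\zeta)$ whenever both points lie in $A$, $\omega'\in H(\omega,\zeta)$ and $\|\zeta'-\zeta-\Delta(\omega)\|<t$.*

*Then $\mathrm P(A)\le32e^{-t^2/24}$.*

*Proof.* Assume $\alpha=\mathrm P(A)>0$, and take a median of $\Phi$ given $A$. Let $A_-$ and $A_+$ be the parts of $A$ where $\Phi$ is at most and at least this median. Each has probability at least $\alpha/2$.

Let $S(\omega')=\{\zeta':(\omega',\zeta')\in A_+\}$. By Fubini's theorem, the set $\Omega=\{\omega':\Gamma(S(\omega'))\ge\alpha/4\}$ has probability at least $\alpha/4$.

Let $Q$ be the law of $\zeta+\Delta(\omega)$. The left side of (i) equals $\int(dQ/d\Gamma)^2d\Gamma$. For $\omega'\in\Omega$, the Cauchy–Schwarz, Markov and Maurey inequalities give

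$$Q\{z:\operatorname{dist}(z,S(\omega'))\ge t\}\le\big(e^{t^2/8}\cdot4e^{-t^2/4}/\alpha\big)^{1/2}=2\alpha^{-1/2}e^{-t^2/16}.$$

Draw $(\omega,\zeta)$ conditionally on $A_-$. Independently, draw $\omega'$ conditionally on $\Omega$. Either $\omega'\notin H(\omega,\zeta)$, or $\zeta+\Delta(\omega)$ is at distance at least $t$ from $S(\omega')$. Otherwise (iii) would give a point of $A_+$ with a smaller value of $\Phi$ than a point of $A_-$. Adding the probabilities of the two alternatives,

$$1\le16\alpha^{-1}e^{-t^2/2}+4\alpha^{-3/2}e^{-t^2/16}.$$

One of the two terms is at least $1/2$. Hence $\alpha\le\max\{32e^{-t^2/2},4e^{-t^2/24}\}$. □

**Lemma 2.** *Each of the following holds w.h.p., with constants depending only on $p$.*

*(i) For a given $k\le N$, the quantity $\varphi_k=\max_{|I|=k}\|U_{[I]}\|$ satisfies $\varphi_k\lesssim\sqrt T+\sqrt{k\log(eN/k)}$. Moreover, $\|U^\intercal b\|\le\varphi_k(\|b\|+\|b\|_1/\sqrt k)$ for all $b$.*

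*(ii) $\|U^\intercal b\|_T\le2\|b\|$ for all $b$ in a given nonrandom subspace of dimension at most $p$.*

*(iii) With $\Pi$, $\tau_0$ and $\kappa$ as in Section A.2, $\|\Pi U^\intercal b\|_T\lesssim\tau_0\|b\|_1+\kappa\|b\|$ for all $b$.*

*Proof.* A $k\times T$ standard Gaussian matrix has norm above $\sqrt k+\sqrt T+y$ with probability at most $e^{-y^2/2}$ (Davidson and Szarek, 2001). Since $\|\Sigma_u\|\le1$, this proves (ii). With a union bound over at most $(eN/k)^k$ sets, it also proves the first part of (i).

For the second part of (i), sort the entries of $b$ by magnitude and cut them into blocks of size $k$. The Euclidean norm of each block after the first is at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block. Summing over blocks gives the inequality.

For (iii), condition on $V$. Let $\zeta=U\xi$, where $\xi$ is one of the $p+1$ vectors of an orthonormal basis of $\mathcal V$. Then $\zeta\sim\mathcal N(0,\Sigma_u)$. Let $\widetilde\zeta$ be $\zeta$ soft-thresholded at $2\sqrt s$. Each coordinate satisfies

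$$\mathrm E\,\widetilde\zeta_i^2\le\sqrt{2/\pi}\int_0^\infty y^2e^{-(y+2\sqrt s)^2/2}\,dy\le e^{-2s}=(1+q)^{-2}.$$

The norm $\|\widetilde\zeta\|$ is a 1-Lipschitz function of $\zeta$. By Gaussian concentration, $\|\widetilde\zeta\|\le\sqrt N/(1+q)+\sqrt T=\kappa\sqrt T$ w.h.p. Therefore

$$|\zeta^\intercal b|/\sqrt T\le2\tau_0\|b\|_1+\kappa\|b\|\quad\text{for all } b .$$

Summing over the basis completes the proof. □
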